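# Global convergence of the block Gauss–Seidel method under conditions on the coupling between blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grippo and Sciandrone proved that the two-block Gauss–Seidel method has only stationary limit points for every continuously differentiable function. We extend this theorem to any number of blocks under a spectral gap condition on the coupling between the blocks. The condition always holds for two blocks and requires neither convexity nor unique block minimizers. Under it, the gradient tends to zero along every bounded run, and is square summable if it is locally Lipschitz. Bounded runs converge if, in addition, the function is analytic and the coupling is nondegenerate. For transversal couplings, which include all two-block problems, limit points are stationary without any boundedness assumption. We then determine exactly which sparsity patterns, and which quadratic couplings, guarantee stationarity on bounded runs when ties are broken arbitrarily. One consequence is a parity law for the cyclic coordinate method in $n\ge2$ variables. For almost every quadratic coupling, stationarity on bounded runs is guaranteed for all separable terms giving at most countably many minimizers per subproblem if and only if $n$ is even.

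*Keywords:* Unconstrained optimization; nonlinear Gauss–Seidel method; nonconvex problems; matrix pencils; consistent orderings

## 1 INTRODUCTION

The block Gauss–Seidel (GS) method seeks a minimizer of a continuously differentiable function $f:R^n\to R$ by dividing the variables into $m$ blocks and minimizing globally over each block in turn. For $m=2$, Grippo and Sciandrone [6, Theorem 6.3] showed that all limit points are stationary as soon as the subproblems have solutions. For $m=3$ this is false, by the examples of Powell [13].

The standard results for $m\ge3$ assume convexity or uniqueness in some form. Pseudoconvexity with a compact level set is used in [17,6], and strict quasiconvexity in $m-2$ blocks in [7]. Tseng [14] assumes pseudoconvexity in pairs of blocks, or unique minimizers in $m-2$ blocks. Uniqueness is also the hypothesis of the recent analysis of exact block minimization in [12], which includes a survey. Complexity bounds are known for convex functions [8] and for methods that control the steps [3,10]. Convergence of the whole sequence is usually obtained from proximal terms or blockwise strong convexity [2,15], and it can fail even for a smooth convex function of two blocks [4].

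All these hypotheses on $f$ can be destroyed by adding a separable function $\sum_i g_i(x_i)$, whereas the two-block theorem is unaffected by such an addition. This suggests that it is a theorem about the coupling between the blocks. We therefore ask which couplings of $m$ blocks behave in the same way.

We first associate with $f$ two vectors of gradient differences, which record how each block is affected by the earlier blocks and by the later ones. Our condition asks that these vectors cannot cancel at any frequency. Under it we prove stationarity on bounded runs, an $O(\varepsilon^{-2})$ bound when the gradient is locally Lipschitz, and convergence of the iterates for analytic functions with a nondegenerate coupling (Theorem 4.1). For bounded runs of smooth unconstrained problems, this also recovers the results of [7,14] on $m-2$ blocks. A special case needs no boundedness and contains Theorems 6.3 and 6.4 of [6] (Theorem 4.2).

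Next we consider a quadratic coupling plus arbitrary separable terms. Let $B$ be the strictly lower block triangular part of the coupling matrix. Stationarity on bounded runs is decided by the pencil $\zeta B+B^{\mathrm T}$ on the unit circle, and for a nonsingular coupling matrix our condition is necessary as well as sufficient. If the subproblems have at most countably many solutions, only roots of unity matter (Theorem 5.3). This yields the parity law. Powell's cycle reflects the singularity of skew-symmetric matrices of odd order.

Finally, we characterize the sparsity patterns that guarantee stationary limit points, and the block graphs that guarantee a critical limiting value (Theorems 6.1 and 6.2). We close with examples.

To our knowledge, the gap condition and these characterizations are new. The limiting argument of Proposition 3.1 follows [17,6,14], the exponential weights are the device of [5], and the summation for analytic functions follows [1,2]. Consistent orderings are due to Young [16], and our counterexamples generalize the limiting cycle of [13]. These counterexamples use the freedom to choose any global minimizer of a subproblem. We do not claim that the gap condition is necessary for general nonlinear couplings, or that it covers the pseudoconvex case.

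## 2 NOTATION

Throughout, $f:R^n\to R$ is continuously differentiable and $m\ge2$. We write $x=(x_1,\dots,x_m)$ with $x_i\in R^{n_i}$, and we denote the scalar coordinates of $x$, in the same order, by $\xi_1,\dots,\xi_n$. The partial gradient in $x_i$ is $\nabla_if$. The norm $\|\cdot\|$ is Euclidean, and $\|t\|_2=(\sum_k\|t^k\|^2)^{1/2}$ for a sequence $\{t^k\}$. For $0\le i\le m$ we set

$$[y,x]_i=(y_1,\dots,y_i,x_{i+1},\dots,x_m).$$

A *GS sequence* is an infinite sequence $\{x^k\}_{k\ge0}$ such that

$$x_i^{k+1}\in\arg\min_{\eta\in R^{n_i}}f(x_1^{k+1},\dots,x_{i-1}^{k+1},\eta,x_{i+1}^k,\dots,x_m^k),\qquad i=1,\dots,m. \tag{1}$$

Thus the subproblems that are met have solutions, and any solution may be chosen. The intermediate points are $z(k,i)=[x^{k+1},x^k]_{i-1}$ for $1\le i\le m+1$. The vector $r^k\in R^n$ has blocks $r_i^k=\nabla_if(z(k,i))$.

The *coupling* of $f$ is the map $w(x,y)=(u(x,y),l(x,y))\in R^n\times R^n$ with blocks

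$$u_i(x,y)=\nabla_if(y)-\nabla_if([y,x]_i),\qquad l_i(x,y)=\nabla_if([y,x]_{i-1})-\nabla_if(x).$$

Here $u_i$ measures the effect on $\nabla_if$ of the later blocks, and $l_i$ that of the earlier ones. In each difference the $i$th block is fixed, so $w$ does not change when $\sum_ig_i(x_i)$ is added to $f$. Always $l_1=0$ and $u_m=0$.

Along a GS sequence we have $\nabla_if(z(k,i+1))=0$, and therefore

$$\nabla f(x^{k+1})=u(x^k,x^{k+1}),\qquad r^k=\nabla f(x^k)+l(x^k,x^{k+1}). \tag{2}$$

## 3 A CONDITION ON THE COUPLING

We begin with two consequences of exact minimization.

**PROPOSITION 3.1** *Let $\{x^k\}$ be a GS sequence.*

(i) *Suppose it is bounded and $\bar x$ is a limit point. Then there is a bounded sequence $\{y^k\}_{k\in\mathbb Z}$ of limit points, with $y^0=\bar x$, such that both $y_i^k$ and $y_i^{k+1}$ minimize*

$$f(y_1^{k+1},\dots,y_{i-1}^{k+1},\,\cdot\,,y_{i+1}^k,\dots,y_m^k) \tag{3}$$

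*for all $k$ and $i$. Moreover,*

$$\nabla f(y^k)=u(y^{k-1},y^k),\qquad u(y^{k-1},y^k)+l(y^k,y^{k+1})=0. \tag{4}$$

(ii) *If each $\nabla_if$ is Lipschitz in $x_i$ with constant $\Lambda>0$, then*

$$\|r^k\|^2\le2\Lambda\,\big(f(x^k)-f(x^{k+1})\big)\quad\text{for all }k. \tag{5}$$

*If $\nabla f$ is locally Lipschitz and $\{x^k\}$ is bounded, then (5) holds for some $\Lambda$.*

*Proof* (i) By a diagonal argument there are indices $k_j\to\infty$ such that $x^{k_j}\to\bar x$ and $y^k=\lim_jx^{k_j+k}$ exists for every $k\in\mathbb Z$. Passing to the limit in the inequalities that express (1), we see that $y_i^{k+1}$ minimizes (3).

The values of $f$ at the successive intermediate points decrease to a finite limit $f^*$. Hence $f([y^{k+1},y^k]_i)=f^*$ for $0\le i\le m$, and $y_i^k$ also minimizes (3). The gradient of (3) vanishes at both minimizers, which gives (4).

(ii) At $z(k,i)$, the step $-r_i^k/\Lambda$ in block $i$ lowers $f$ by at least $\|r_i^k\|^2/(2\Lambda)$. The exact minimization does at least as well, and summing over $i$ gives (5). In the local case, take a ball containing all points within distance one of the $z(k,i)$. Then choose $\Lambda$ larger than both $\sup_k\|r^k\|$ and a Lipschitz constant of $\nabla f$ on that ball. ∎

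By (4), a nonstationary limit point requires $u$ and $l$ to cancel along an entire trajectory. We now exclude this.

For a subspace $\mathcal S\subseteq R^n\times R^n$, let the *gap* $\mu(\mathcal S)$ be the largest $\mu\in[0,1]$ such that

$$\|a+\zeta b\|\ge\mu\,\|(a,b)\|$$

for all $(a,b)$ in the complexification of $\mathcal S$ and all complex $\zeta$ with $|\zeta|=1$. By compactness, the gap is positive exactly when $a+\zeta b=0$ forces $a=b=0$ for such $(a,b)$ and $\zeta$. For $\delta\ge0$, define the cone

$$\mathcal K(\mathcal S,\delta)=\{s+e:\ s\in\mathcal S,\ \|e\|\le\delta\|s\|\}.$$

Let $X\subseteq R^n$ be a closed set.

**Condition 1** There are a subspace $\mathcal S$ and a number $\delta\ge0$ with $\sqrt2\,\delta<\mu(\mathcal S)$ such that $w(x,y)\in\mathcal K(\mathcal S,\delta)$ for all $x,y\in X$.

When this holds we put

$$\kappa=\frac{1+\delta}{\mu(\mathcal S)-\sqrt2\,\delta}.$$

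For $m=2$, every $f$ satisfies Condition 1 on $R^n$ with $\delta=0$ and $\kappa=1$. Indeed, we can take $\mathcal S=\{(a,b):a_2=0,\ b_1=0\}$, on which $a$ and $b$ have disjoint supports.

**PROPOSITION 3.2** *Let $\sqrt2\,\delta<\mu(\mathcal S)$. There are $\rho\in(0,1)$ and $C>0$ with the following property. If $w^k=(u^k,l^k)$, $k\in\mathbb Z$, is a bounded sequence in $\mathcal K(\mathcal S,\delta)$ and $t^k=u^k+l^{k+1}$, then*

$$\|w^j\|\le C\sum_{k\in\mathbb Z}\rho^{|k-j|}\|t^k\|\quad\text{for all }j, \tag{6}$$

$$\|w\|_2\le\kappa\|t\|_2. \tag{7}$$

*Proof* Write $w^k=s^k+e^k$, where $s^k=(a^k,b^k)\in\mathcal S$, $e^k=(e_u^k,e_l^k)$ and $\|e^k\|\le\delta\|s^k\|$. Since $\delta<1$, we have $\|s^k\|\le\|w^k\|/(1-\delta)$.

Let $0<\rho\le1$. Take weights $\omega_k>0$ with $\rho\le\omega_{k+1}/\omega_k\le1/\rho$ and $\|\omega s\|_2<\infty$. The Fourier series $(\hat a,\hat b)=\sum_k\omega_ks^k\zeta^{-k}$ lies in the complexification of $\mathcal S$ for almost every $\zeta$ on the unit circle. The sequence $\omega_ka^k+\omega_{k+1}b^{k+1}$ has Fourier series $\hat a+\zeta\hat b$. By Parseval's identity, its norm is at least $\mu(\mathcal S)\|\omega s\|_2$.

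On the other hand,

$$\omega_ka^k+\omega_{k+1}b^{k+1}=\omega_kt^k-\omega_k(e_u^k+e_l^{k+1})+(\omega_{k+1}-\omega_k)b^{k+1}.$$

The second sequence on the right has norm at most

$$\|\omega e_u\|_2+\rho^{-1}\|\omega e_l\|_2\le\sqrt2\,\delta\rho^{-1}\|\omega s\|_2,$$

and the third has norm at most $(\rho^{-1}-1)\|\omega s\|_2$. Consequently

$$\Big(\mu(\mathcal S)-\sqrt2\,\delta\rho^{-1}-(\rho^{-1}-1)\Big)\|\omega s\|_2\le\|\omega t\|_2. \tag{8}$$

Fix $\rho<1$ so close to one that the factor on the left is positive, and take $\omega_k=\rho^{|k-j|}$. Since $\|w^j\|\le(1+\delta)\|\omega s\|_2$ and $\|\omega t\|_2\le\sum_k\omega_k\|t^k\|$, we obtain (6).

To prove (7), assume $\|t\|_2<\infty$. By (6) and Young's convolution inequality, $w$ is square summable, and hence so is $s$. We may then use (8) with $\rho=1$ and $\omega_k=1$. ∎

## 4 CONVERGENCE OF THE GAUSS–SEIDEL METHOD

We can now state the main result.

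**THEOREM 4.1** *Suppose that Condition 1 holds on $X$, and let $\{x^k\}\subseteq X$ be a bounded GS sequence with $f^*=\lim_kf(x^k)$. Then:*

(i) *every limit point is stationary, and $\nabla f(x^k)\to0$;*

(ii) *if (5) holds, in particular if $\nabla f$ is locally Lipschitz, then*

$$\sum_{k\ge1}\|\nabla f(x^k)\|^2\le\kappa^2\Big(\sqrt{2\Lambda(f(x^0)-f^*)}+\|\nabla f(x^0)\|\Big)^2,$$

*so that $\|\nabla f(x^k)\|>\varepsilon$ for only $O(\varepsilon^{-2})$ indices $k\ge1$;*

(iii) *if $f$ is real analytic and the coupling is nondegenerate, in the sense that for some $c>0$*

$$\|w(x,y)\|\ge c\|y-x\|\quad\text{for all }x,y\in X, \tag{9}$$

*then $\sum_k\|x^{k+1}-x^k\|<\infty$, and $\{x^k\}$ converges to a stationary point.*

*Furthermore, let $I$ be a set of blocks in which every subproblem has at most one solution. Then (i) remains true if Condition 1 is imposed only on the pairs $x,y\in X$ with $x_i=y_i$ for all $i\in I$.*

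*Proof* (i) Let $\bar x$ be a limit point, and take $\{y^k\}\subseteq X$ from Proposition 3.1. For $i\in I$ we have $y_i^k=y_i^{k+1}$, because both minimize (3). Thus, under either form of the hypothesis, $w^k=w(y^{k-1},y^k)$ is a bounded sequence in $\mathcal K(\mathcal S,\delta)$.

By (4), all the corresponding $t^k$ vanish. Then (6) gives $w^0=0$, so $\nabla f(\bar x)=u(y^{-1},y^0)=0$. As $\{x^k\}$ is bounded, $\nabla f(x^k)\to0$.

(ii) Now put $w^k=w(x^{k-1},x^k)$ for $k\ge1$ and $w^k=0$ for $k\le0$. By (2),

$$t^k=r^k\ \ (k\ge1),\qquad t^0=r^0-\nabla f(x^0),\qquad t^k=0\ \ (k<0),$$

and $\|\nabla f(x^k)\|\le\|w^k\|$ for $k\ge1$. The bound follows from (7) and the sum of the inequalities (5).

(iii) Keep $w^k$ and $t^k$ as in (ii), and sum (6) over $1\le j\le K$. The $t^k$ are bounded, so the terms with $k\le0$ or $k>K$ contribute at most a constant independent of $K$. Hence there are $C_1,C_2>0$ such that

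$$\sum_{k=1}^K\|w^k\|\le C_1\sum_{k=1}^K\|r^k\|+C_2\quad\text{for all }K. \tag{10}$$

The Łojasiewicz inequality [9] states that, near any point $a$, an analytic function satisfies $|f(x)-f(a)|^\theta\le c'\|\nabla f(x)\|$ for some $\theta\in(0,1)$ and $c'>0$. Cover the compact set of limit points by finitely many such neighbourhoods, and put $\Delta_k=f(x^k)-f^*$. We obtain a single pair $\theta,c'$ such that $\Delta_k^\theta\le c'\|w^k\|$ for all large $k$.

By concavity of $s\mapsto s^{1-\theta}$,

$$(1-\theta)(\Delta_k-\Delta_{k+1})\le\Delta_k^\theta\,(\Delta_k^{1-\theta}-\Delta_{k+1}^{1-\theta}).$$

With (5), this gives $\|r^k\|^2\le C_3\|w^k\|(\Delta_k^{1-\theta}-\Delta_{k+1}^{1-\theta})$ for large $k$, and hence

$$\|r^k\|\le\frac{\|w^k\|}{2C_1}+\frac{C_1C_3}{2}\big(\Delta_k^{1-\theta}-\Delta_{k+1}^{1-\theta}\big).$$

Substitution in (10) shows that $\sum_k\|w^k\|<\infty$. The conclusion follows from (9) and (i). ∎

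*Remark 1* Let $I=\{1,\dots,m-2\}$. For the pairs in the last assertion, $l_i=0$ for $i<m$ and $u_m=0$. The condition therefore holds for every $f$, with $\delta=0$ and gap one. This recovers the results of [7,14] on $m-2$ blocks, for bounded runs in the smooth unconstrained case.

When $\delta=0$ and $\mathcal S$ is a product of subspaces of the individual blocks, boundedness can be dropped. We call the coupling *transversal* if the following holds.

**Condition 2** For each $i$ there are subspaces $V_i^+,V_i^-\subseteq R^{n_i}$ with $V_i^+\cap V_i^-=\{0\}$ such that $u_i(x,y)\in V_i^+$ and $l_i(x,y)\in V_i^-$ for all $x,y\in R^n$.

In this case, let $E_i$ be a linear map of $R^{n_i}$ that is the identity on $V_i^+$ and zero on $V_i^-$, and put $\kappa_0=\max_i\|E_i\|$.

**THEOREM 4.2** *Suppose that Condition 2 holds, and let $\{x^k\}$ be any GS sequence. Then:*

(i) *every limit point is stationary, and hence is a global minimizer if $f$ is pseudoconvex;*

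(ii) *if $f$ is bounded below and $\nabla f$ is uniformly continuous, then $\nabla f(x^k)\to0$;*

(iii) *if (5) holds, then $\sum_{k\ge1}\|\nabla f(x^k)\|^2\le2\Lambda\kappa_0^2\,(f(x^1)-\inf f)$.*

*Proof* By (2), for $k\ge1$,

$$\nabla_if(x^k)\in V_i^+,\qquad\nabla_if(x^k)=E_ir_i^k. \tag{11}$$

Together with (5), this proves (iii).

For (ii), fix $\varepsilon>0$ and choose $\tau>0$ so that $\nabla f$ varies by at most $\varepsilon/2$ over distances up to $\tau$. If $\|r_i^k\|\ge\varepsilon$, a step of length $\tau$ along $-r_i^k$ lowers $f$ by at least $\varepsilon\tau/2$. So does the exact step, and this can happen only finitely often. Thus $r^k\to0$, and (11) applies.

For (i), let $\bar x$ be a limit point. Then $f(x^k)\to f(\bar x)$, and $\nabla_if(\bar x)\in V_i^+$. Fix $i$, and let $h\in R^n$ have $i$th block $E_i^{\mathrm T}\nabla_if(\bar x)$ and all other blocks zero. Then $h_i$ is orthogonal to $V_i^-$, and $\nabla f(\bar x)^{\mathrm T}h=\|\nabla_if(\bar x)\|^2$.

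For every real $t$,

$$\nabla_if(z(k,i)+th)-\nabla_if(x^k+th)=l_i(x^k+th,x^{k+1})\in V_i^-.$$

Hence $f(z(k,i)+th)-f(x^k+th)$ does not depend on $t$. By (1),

$$f(x^{k+1})-f(x^k)\le f(z(k,i)+th)-f(z(k,i))=f(x^k+th)-f(x^k).$$

In the limit, $f(\bar x+th)\ge f(\bar x)$ for all $t$. Therefore $\nabla f(\bar x)^{\mathrm T}h=0$, that is, $\nabla_if(\bar x)=0$. ∎

For $m=2$, Condition 2 always holds, with $V_1^-=\{0\}$ and $V_2^+=\{0\}$. Theorem 4.2 therefore contains Theorems 6.3 and 6.4 of [6].

## 5 QUADRATIC COUPLINGS

In this section

$$f(x)=\tfrac12x^{\mathrm T}Ax+\sum_{i=1}^mg_i(x_i), \tag{12}$$

where the $g_i$ are continuously differentiable and $A$ is symmetric. We take the diagonal blocks of $A$ to be zero, since they can be absorbed in the $g_i$. Write $A=B+B^{\mathrm T}$ with $B$ strictly lower block triangular. Then

$$u(x,y)=B^{\mathrm T}(y-x),\qquad l(x,y)=B(y-x),$$

and subproblem (1) consists in minimizing

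$$g_i(\eta)+\eta^{\mathrm T}(Bx^{k+1}+B^{\mathrm T}x^k)_i. \tag{13}$$

We study two properties of the matrix $A$.

**(P1)** For every choice of the $g_i$, every bounded GS sequence satisfies $\nabla f(x^k)\to0$.

**(P2)** The same holds for every choice of the $g_i$ such that each block subproblem has at most countably many solutions.

For scalar blocks, (P2) covers all real analytic $g_i$ that are not affine.

Both properties are governed by the pencil

$$P(\zeta)=\zeta B+B^{\mathrm T},$$

which is palindromic in the terminology of [11]. We call $\zeta$ *resonant* if there is $v\in\mathbb C^n$ with $P(\zeta)v=0$ and $Bv\ne0$. If $\det P$ is not identically zero, then $B$ and $B^{\mathrm T}$ have no common null vector, so the nonzero resonant numbers are just the nonzero roots of $\det P$.

**PROPOSITION 5.1** *Let $|\zeta|=1$ and $P(\zeta)v=0$, and put $x^k=\mathrm{Re}(\zeta^kv)$. If each $g_i$ is nonnegative and vanishes at all the points $x_i^k$, then $\{x^k\}$ is a GS sequence for (12), and*

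$$\nabla f(x^k)=\mathrm{Re}\big(\zeta^k(1-\zeta)Bv\big).$$

*Proof* We have $Bx^{k+1}+B^{\mathrm T}x^k=0$, so (13) reduces to $g_i$, which is minimized by $x_i^{k+1}$. Also $\nabla g_i(x_i^k)=0$ and $Av=(1-\zeta)Bv$. ∎

We shall often take $\sum_ig_i(x_i)=\sum_p\chi(\xi_p)$, where $\chi\ge0$ is $C^\infty$, vanishes on a large interval, and equals $t^4$ for large $|t|$. We call this the *flat choice*. It makes $f$ infinitely differentiable with compact level sets.

The next result shows that resonances are the only obstruction.

**PROPOSITION 5.2** *Let $\{y^k\}_{k\in\mathbb Z}$ be bounded, and suppose that $By^{k+1}+B^{\mathrm T}y^k$ does not depend on $k$. Then $B^{\mathrm T}y^k$ does not depend on $k$ in each of the following cases:*

(a) *no $\zeta\ne1$ on the unit circle is resonant;*

(b) *no root of unity $\zeta\ne1$ is resonant, and the closure of $\{y^k\}$ is at most countable.*

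*Proof* In both cases there are infinitely many $\zeta$ with $\ker P(\zeta)\subseteq\ker B^{\mathrm T}$. For these $\zeta$, appending the rows of $B^{\mathrm T}$ to $P(\zeta)$ does not raise the rank. At all but finitely many points, the rank of a polynomial matrix equals its rank over the field of rational functions. Hence the rows of $B^{\mathrm T}$ lie in the row space of $P$ over that field. Clearing denominators gives

$$q(\zeta)B^{\mathrm T}=Q(\zeta)P(\zeta)$$

for a nonzero scalar polynomial $q$ and a polynomial matrix $Q$.

Let $S$ be the shift, $(Sy)^k=y^{k+1}$. By hypothesis $(S-1)P(S)y=0$, so $(S-1)q(S)B^{\mathrm T}y=0$. A solution of a nontrivial scalar recurrence with constant coefficients that is bounded on $\mathbb Z$ is a combination of unimodular exponentials. Thus

$$B^{\mathrm T}y^k=\sum_{j=1}^Jc_j\zeta_j^k, \tag{14}$$

with distinct $\zeta_j$ on the unit circle and nonzero $c_j\in\mathbb C^n$. If the sum is empty there is nothing to prove.

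Suppose $\zeta_j\ne1$, and let $v$ be a limit point of the bounded averages $K^{-1}\sum_{k=0}^{K-1}\zeta_j^{-k}y^k$. By (14), $B^{\mathrm T}v=c_j\ne0$. The same average of the constant sequence $By^{k+1}+B^{\mathrm T}y^k$ tends to zero, which gives $P(\zeta_j)v=0$. It follows that $Bv=-c_j/\zeta_j\ne0$. So every $\zeta_j\ne1$ in (14) is resonant, and case (a) is proved.

In case (b) it remains to show that all the $\zeta_j$ are roots of unity. Let $\mathcal G$ be the closure of the group $\{(\zeta_1^k,\dots,\zeta_J^k):k\in\mathbb Z\}$. As a closed subgroup of a torus, it has finitely many connected components, say $N$. The elements with exponents $k$ and $k+N$ lie in the same component.

The continuous map $(t_1,\dots,t_J)\mapsto\sum_jc_jt_j$ sends $\mathcal G$ into the closure of $\{B^{\mathrm T}y^k\}$, which is at most countable. It is therefore constant on each component. Hence (14) has period $N$. By linear independence of the sequences $\{\zeta_j^k\}$, we get $\zeta_j^N=1$ for all $j$. ∎

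**THEOREM 5.3** *For functions of the form (12):*

(i) *(P1) holds if and only if no $\zeta\ne1$ on the unit circle is resonant. If it fails, it fails for a $C^\infty$ function with compact level sets.*

(ii) *(P2) holds if and only if no root of unity $\zeta\ne1$ is resonant. If it fails, it fails for a polynomial with compact level sets whose subproblems have finitely many solutions.*

(iii) *If $A$ is nonsingular, the following are equivalent: (P1); $\det P$ has no zero on the unit circle; Condition 1 holds on $R^n$. Moreover, (9) holds.*

*Proof* We first prove sufficiency in (i) and (ii). Let $\bar x$ be a limit point of a bounded GS sequence, and take $\{y^k\}$ from Proposition 3.1. The second identity in (4) says that $c=By^{k+1}+B^{\mathrm T}y^k$ is independent of $k$.

By (13), the subproblems (3) for a given $i$ all have the same closed solution set $M_i$, namely that of $g_i(\eta)+\eta^{\mathrm T}c_i$. Thus every $y^k$ lies in $M_1\times\dots\times M_m$, which is at most countable in the setting of (P2). Proposition 5.2 now gives

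$$\nabla f(\bar x)=B^{\mathrm T}(y^0-y^{-1})=0.$$

For necessity, let $\zeta\ne1$ be resonant with $|\zeta|=1$, and let $v$ be a corresponding vector. If $\zeta=-1$, we can take $v$ real, and the gradients in Proposition 5.1 have constant positive norm. If $\zeta$ is not real, a vector $b$ is a fixed real-linear function of $\mathrm{Re}\,b$ and $\mathrm{Re}(\zeta b)$. Hence the gradients cannot tend to zero, since $\zeta^k(1-\zeta)Bv$ has constant positive norm. The flat choice proves (i).

If $\zeta$ is a root of unity of order $N\ge2$, denote the coordinates of $x^k$ by $\xi_p^k$ and take instead

$$\sum_ig_i(x_i)=\sum_{p=1}^n\ \prod_{k=0}^{N-1}(\xi_p-\xi_p^k)^2. \tag{15}$$

Then $f$ has compact level sets. Each subproblem separates into scalar polynomial problems of degree $2N$, so it has finitely many solutions. This proves (ii).

For (iii), note that $P(1)=A$ is nonsingular. By (i), (P1) is then equivalent to the absence of zeros of $\det P$ on the unit circle. In that case the subspace $\mathcal S=\{(B^{\mathrm T}v,Bv):v\in R^n\}$ has a positive gap, so Condition 1 holds with $\delta=0$. Condition 1 implies (P1) by Theorem 4.1. Finally, $\sqrt2\,\|w(x,y)\|\ge\|A(y-x)\|$, which gives (9). ∎

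Thus, for nonsingular $A$, the qualitative guarantee (P1) already makes all three parts of Theorem 4.1 available.

We can now classify typical couplings. "Almost every" refers to Lebesgue measure on the symmetric matrices with zero diagonal blocks. The exceptional set does not depend on the $g_i$ or on the starting point.

**COROLLARY 5.4** *Let $n_*=\max_in_i$.*

(i) *If $n_*\ge n/2$, almost every $A$ has property (P1).*

(ii) *If $n_*<n/2$ and $n$ is even, almost every $A$ has property (P2).*

(iii) *If $n_*<n/2$ and $n$ is odd, almost every $A$ is nonsingular. Every nonsingular $A$ violates (P2), through a GS sequence of period two for a quartic polynomial.*

*Proof* (i) Let $n_j\ge n/2$. For almost every $A$, the $n_j\times(n-n_j)$ matrix $(A_{ji})_{i\ne j}$ is injective. Suppose $|\zeta|=1$ and $P(\zeta)v=0$. Block row $j$ gives $v_i=0$ for $i\ne j$. The other block rows then give $A_{ij}v_j=0$, so $Bv=0$.

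For (ii) and (iii), let $A^\circ$ be the adjacency matrix of the graph that joins $p$ to $p+\lfloor n/2\rfloor$ modulo $n$. Adjacent indices differ by at least $n_*$, so $A^\circ$ has zero diagonal blocks.

(ii) The graph is a perfect matching, so the pencil of $A^\circ$ is nonsingular for all $\zeta\ne0$. For each root of unity $\zeta$, it follows that $\det P(\zeta)$ is a nonzero polynomial in the entries of $A$, and vanishes only on a null set. There are countably many roots of unity, and Theorem 5.3(ii) applies.

(iii) The graph is a cycle of odd length $n$. Its eigenvalues $2\cos(2\pi j/n)$ are nonzero, so $\det A$ is a nonzero polynomial in the entries of $A$.

The real matrix $P(-1)=B^{\mathrm T}-B$ is skew-symmetric of odd order, and hence has a real null vector $v\ne0$. If $A$ is nonsingular, then $2Bv=Av\ne0$. Thus $-1$ is resonant, and we use (15) with $N=2$. ∎

## 6 SPARSE COUPLINGS

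We return to general nonlinear functions. Let $G$ be a graph on the scalar variables. We say that $f$ has *pattern* $G$ if $\partial f/\partial\xi_p$ does not depend on $\xi_q$ whenever $p\ne q$ are not adjacent.

**THEOREM 6.1** *For a given graph $G$ and partition into blocks, the following are equivalent:*

(a) *no variable has both a neighbour in an earlier block and a neighbour in a later block;*

(b) *for every $f$ with pattern $G$, every limit point of every GS sequence is stationary.*

*Under (a), Theorem 4.2 applies with $\kappa_0\le1$. If (a) fails, then (b) fails for a bounded sequence and a $C^\infty$ function with compact level sets.*

*Proof* Assume (a). Let $V_i^+$ be spanned by the coordinate vectors of the variables of block $i$ that have a neighbour in a later block. Define $V_i^-$ in the same way with earlier blocks. These subspaces are orthogonal, so Condition 2 holds, and $E_i$ can be taken to be an orthogonal projection.

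Conversely, let $p$ have a neighbour $q$ in an earlier block and a neighbour $q'$ in a later block. Take $\frac12x^{\mathrm T}Ax=\xi_p(\xi_q+\xi_{q'})$ and $v=e_q+e_{q'}$, where the $e_q$ are the coordinate vectors. Then $P(-1)v=0$ and $Bv=e_p$. With the flat choice, Proposition 5.1 gives a GS sequence of period two with $\|\nabla f(x^k)\|=2$. ∎

For example, suppose $\partial f/\partial\xi_p$ depends only on the $\xi_q$ with $|p-q|\le d$. Then (a) holds whenever every block other than the first and the last has at least $2d$ variables. The two-block theorem is therefore valid for such banded problems with any number of blocks.

When (a) fails, a stationary point may still be assembled from blocks of different iterates. Let $\Gamma$ be a graph on $\{1,\dots,m\}$. We say that $f$ has *block graph* $\Gamma$ if $\nabla_if$ does not depend on $x_j$ whenever $i\ne j$ are not adjacent.

Following Young [16], call $\Gamma$ *consistently ordered* if there are integers $\gamma_i\ge0$ such that $\gamma_j=\gamma_i+1$ for all adjacent $i<j$. In the next theorem, sufficiency rests on the classical red–black reordering, while necessity comes from Proposition 5.1.

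**THEOREM 6.2** *The following are equivalent:*

(a) *$\Gamma$ is consistently ordered;*

(b) *for every $f$ with block graph $\Gamma$ and every bounded GS sequence, $\lim_kf(x^k)$ is the value of $f$ at some stationary point.*

*Under (a), put $\tau_i=\lfloor\gamma_i/2\rfloor$. Then, for any GS sequence, every limit point of*

$$\hat x^k=(x_1^{k-\tau_1},\dots,x_m^{k-\tau_m})$$

*is stationary.*

*Proof* Assume (a), and let $k\ge T=\max_i\tau_i$. The solution set of the subproblem for block $i$ depends only on the neighbouring blocks. The vector $\hat x_i^{k+1}$ solves it when the earlier neighbours equal $x_j^{k+1-\tau_i}$ and the later ones equal $x_j^{k-\tau_i}$.

If $\gamma_i$ is even, then $\tau_j=\tau_i-1$ for earlier neighbours and $\tau_j=\tau_i$ for later ones, so all these values are $\hat x_j^k$. If $\gamma_i$ is odd, the corresponding delays are $\tau_i$ and $\tau_i+1$, so all the values are $\hat x_j^{k+1}$.

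Adjacent blocks have values of $\gamma$ of opposite parity. Hence $\{\hat x^k\}$ is a GS sequence for the order that lists the even blocks first. In that order no block has neighbours on both sides, and Theorem 4.2(i) shows that its limit points are stationary.

To compare function values, start at $x^{k-T}$ and consider the updates that produce $x_i^s$ for $k-T<s\le k$. Perform first, in their original order, those with $s\le k-\tau_i$. This leads to $\hat x^k$. Then perform the others in their original order, which leads to $x^k$.

Since $\tau_i\le\tau_j\le\tau_i+1$ for adjacent $i<j$, each update still finds its earlier neighbours at index $s$ and its later neighbours at index $s-1$. It is therefore still a block minimization, and

$$f(x^k)\le f(\hat x^k)\le f(x^{k-T}).$$

For a bounded sequence, any limit point of $\{\hat x^k\}$ now gives (b).

Suppose that (a) fails. Then $\Gamma$ has a simple cycle $i_0,\dots,i_{N-1},i_N=i_0$ such that the signs $\epsilon_s=\operatorname{sign}(i_{s+1}-i_s)$ have a nonzero sum $c$. Otherwise the $\gamma_i$ could be defined by adding these signs along paths.

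Choose a variable $p_s$ in block $i_s$, with indices taken modulo $N$, and put

$$\tfrac12x^{\mathrm T}Ax=\sum_s\epsilon_s\,\xi_{p_s}\xi_{p_{s+1}},\qquad v=\sum_se_{p_s}.$$

Entry $p_s$ of $P(-1)v$ is $\epsilon_s^2-\epsilon_{s-1}^2=0$, and the other entries also vanish. Fix a flat choice with $\chi=0$ on $[-1,1]$. By Proposition 5.1, for each $t\in(0,1]$ the points $(-1)^ktv$ form a GS sequence, on which $f=ct^2$. By Sard's theorem, the critical values of this $C^\infty$ function form a null set. Some $t$ therefore violates (b). ∎

It follows that the blocks can be numbered so that (b) holds if and only if $\Gamma$ is bipartite. Every numbering has this property if and only if $\Gamma$ is a forest, since numbering a cycle of length $N$ consecutively gives $c=N-2\ne0$.

## 7 EXAMPLES

**Powell's function.** The function of [13] reproduced in [6, eq. (70)] has the form (12), with three scalar blocks and all off-diagonal entries of $A$ equal to $-1$. Here $\det P(\zeta)=-\zeta(1+\zeta)$. The resonance at $-1$, with $v=(-1,1,-1)$, gives Powell's limiting cycle. By Corollary 5.4(iii), every nonsingular coupling of three scalar variables admits a cycle of period two for suitable separable terms.

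**Four scalar blocks.** Put $\alpha=A_{12}A_{34}$, $\beta=A_{13}A_{24}$ and $\gamma=A_{14}A_{23}$, and suppose $\alpha\gamma\ne0$. Expansion of the determinant gives

$$\det P(\zeta)=\alpha\gamma\,\zeta^2\,(t-\zeta-\zeta^{-1}),\qquad t=\frac{\alpha^2+\beta^2+\gamma^2-2\alpha\beta-2\beta\gamma}{\alpha\gamma}.$$

So (P1) holds exactly when $t\notin[-2,2)$. For a root of unity, $\zeta+\zeta^{-1}$ is an algebraic integer. Hence, if $A$ is rational, (P2) holds exactly when $t\notin\{-2,-1,0,1\}$. All three possibilities occur:

| Entries above the diagonal | $t$ | (P1) | (P2) |
|---|---|---|---|
| all equal to $-1$ | $-1$ | fails | fails |
| $A_{13}=A_{14}=-2$, the others $-1$ | $-3/2$ | fails | holds |
| $A_{13}=1$, the others $-1$ | $7$ | holds | holds |

In the last case all pairs of variables interact, and yet no choice of separable terms produces a bounded run with a nonstationary limit point.

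**Lattice energies.** On an $N_1\times N_2$ rectangular grid, numbered row by row, consider

$$f(x)=\frac c2\sum_{\{p,q\}\text{ adjacent}}(\xi_p-\xi_q)^2+\sum_pW_p(\xi_p),\qquad c\ne0,$$

with scalar blocks. The grid is consistently ordered, with $\gamma_p$ equal to the sum of the row and column numbers, so Theorem 6.2 applies.

With $D=\operatorname{diag}(\zeta^{\gamma_p/2})$ we also have $P(\zeta)=\zeta^{1/2}DAD^{-1}$. The eigenvalues of $A$ are

$$-2c\Big(\cos\frac{\pi a}{N_1+1}+\cos\frac{\pi b}{N_2+1}\Big),\qquad1\le a\le N_1,\quad1\le b\le N_2.$$

None of them vanishes when $N_1+1$ and $N_2+1$ are coprime. On such grids, Theorems 5.3(iii) and 4.1 show that every bounded GS sequence converges to a stationary point for all real analytic potentials $W_p$, whatever the number and depth of their wells.

**A nonlinear coupling.** Suppose the blocks are grouped into pairs $\{i,i'\}$ of equal size, as in a penalty formulation with duplicated variables, and let

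$$f(x)=\varphi(x)+\frac\sigma2\sum_{\text{pairs}}\|x_i-x_{i'}\|^2,\qquad\sigma>0.$$

For $j\ne i$, assume that $\nabla_i\varphi$ is Lipschitz in $x_j$ with constant $M_{ij}$. Put $M_{ii}=0$, and let $\|M\|$ be the spectral norm of $M$.

Let $\mathcal S$ consist of the vectors $(a,b)$ with $a$ supported on the earlier member of each pair and $b$ on the later member. Its gap is one. The penalty contributes to $w(x,y)$ an element of $\mathcal S$ of norm $\sigma\|y-x\|$, while $\varphi$ contributes a vector of norm at most $\|M\|\,\|y-x\|$.

Thus Condition 1 and inequality (9) hold on $R^n$ as soon as $\sigma>\sqrt2\,\|M\|$. This threshold does not involve the curvature of $\varphi$ within the blocks, so the subproblems may be nonconvex and have several solutions in every block.

## References

[1] P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, **16**: 531–547, 2005.

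[2] H. Attouch, J. Bolte, P. Redont and A. Soubeyran, Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka–Łojasiewicz inequality. *Mathematics of Operations Research*, **35**: 438–457, 2010.

[3] E.G. Birgin and J.M. Martínez, Block coordinate descent for smooth nonconvex constrained minimization. arXiv:2111.13103, 2021.

[4] J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999, 2020.

[5] J.M. Combes and L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics*, **34**: 251–270, 1973.

[6] L. Grippo and M. Sciandrone, Globally convergent block-coordinate techniques for unconstrained optimization. *Optimization Methods and Software*, **10**: 587–637, 1999.

[7] L. Grippo and M. Sciandrone, On the convergence of the block nonlinear Gauss–Seidel method under convex constraints. *Operations Research Letters*, **26**: 127–136, 2000.

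[8] M. Hong, X. Wang, M. Razaviyayn and Z.-Q. Luo, Iteration complexity analysis of block coordinate descent methods. *Mathematical Programming*, **163**: 85–114, 2017.

[9] S. Łojasiewicz, *Ensembles semi-analytiques*. IHES, Bures-sur-Yvette, 1965.

[10] H. Lyu and Y. Li, Block majorization-minimization with diminishing radius for constrained nonsmooth nonconvex optimization. arXiv:2012.03503, 2020.

[11] D.S. Mackey, N. Mackey, C. Mehl and V. Mehrmann, Structured polynomial eigenvalue problems: good vibrations from good linearizations. *SIAM Journal on Matrix Analysis and Applications*, **28**: 1029–1051, 2006.

[12] L. Peng and R. Vidal, Block coordinate descent on smooth manifolds: convergence theory and twenty-one examples. arXiv:2305.14744, 2023.

[13] M.J.D. Powell, On search directions for minimization algorithms. *Mathematical Programming*, **4**: 193–201, 1973.

[14] P. Tseng, Convergence of a block coordinate descent method for nondifferentiable minimization. *Journal of Optimization Theory and Applications*, **109**: 475–494, 2001.

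[15] Y. Xu and W. Yin, A block coordinate descent method for regularized multiconvex optimization with applications to nonnegative tensor factorization and completion. *SIAM Journal on Imaging Sciences*, **6**: 1758–1789, 2013.

[16] D. Young, Iterative methods for solving partial difference equations of elliptic type. *Transactions of the American Mathematical Society*, **76**: 92–111, 1954.

[17] N. Zadeh, A note on the cyclic coordinate ascent method. *Management Science*, **16**: 642–644, 1970.
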